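# Optimal Randomized Paging: Polylogarithmically Many Bookmarks Suffice, Logarithmically Many Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bookmark is the name of a page that a paging algorithm remembers although the page is not in its cache. We ask how many bookmarks a randomized algorithm with cache size $k$ needs in order to be exactly $H_k$-competitive against an oblivious adversary. Page names may be stored and compared, but not otherwise inspected, and other memory is not counted. The best published bound is $O(k/\log k)$. We give an algorithm with $O(\log^2 k\,\log\log k)$ bookmarks. We also prove that $\Omega(\log k\,\log\log k/\log\log\log k)$ bookmarks are necessary.

## 1 Motivation and Background

This paper is about how much a paging algorithm must remember in order to be optimally competitive. For a cache of $k$ pages, the best randomized competitiveness against an oblivious adversary is the harmonic number $H_k$ [12, 14]. The known algorithms that attain it keep *bookmarks*, that is, names of pages outside the cache. Let $b(k)$ be the least number of bookmarks with which $H_k$ can be attained.

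PARTITION, due to McGeoch and Sleator [14], keeps an unbounded number. EQUITABLE [1] keeps $O(k^2\log k)$, and Borodin and El-Yaniv [9] asked whether $O(k)$ memory is enough. Bein, Fleischer and Larmore [4] showed that $b(2)=1$; see also [11]. Bein, Larmore and Reischuk [6] introduced knowledge states to study the trade-off between memory and competitiveness, and used them to show that $b(3)\le2$. Their later paper with Noga [5] proves $b(k)=O(k)$. Moruz and Negoescu [15] improved this to $O(k/\log k)$, which is the best bound we know of. We know of no published lower bound that grows with $k$.

We prove that, in the model of Section 2,

$$
\Omega\!\left(\frac{\log k\,\log\log k}{\log\log\log k}\right)\;\le\; b(k)\;\le\; O\!\left(\log^2k\,\log\log k\right).
$$

The upper bound is exponentially smaller than the previous one, and the competitiveness is still exactly $H_k$. The lower bound holds even if the algorithm has unlimited other memory. The two bounds do not match.

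Earlier algorithms maintain an estimator of the work function at all times, and bookmark the pages of its support that are not cached. When the support grows too large, they *forgive* the adversary a little. Our algorithm instead abandons the support and evicts by a weighting rule that never asks which page was missed. This rule beats $H_k$ as long as the adversary keeps bringing in many pages. When the adversary stops doing so, the algorithm notices and starts a new estimator. The restart is paid for by credit gained when the old support was abandoned.

Several ingredients are borrowed. Our first mode is PARTITION, with a potential and estimator essentially as in Yan and Gan [16, Section 2.4]. We implement it with random priorities, in the spirit of [10], and add a randomized forgiveness step of the kind introduced in [6]. The weighting rule is related to fixed-share updates [13] and to multiplicative-update paging algorithms [3, 8], which keep weights for uncached pages as well. The lower bound uses a change of measure familiar from bandit problems [2]. What is new is the analysis of a rule that weights only cached pages, the lossless passage between the two modes, and the lower-bound construction.

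Section 2 fixes the model. Section 3 gives the algorithm, and Section 4 gives the lower bound. Section 5 discusses the gap between them.

## 2 The Bookmark Model of Paging

There are infinitely many pages. An *algorithm with $b$ bookmarks* has $k$ cache slots, $b$ registers for names of uncached pages, and a memory state. On a request, it is told which slot or register holds the requested page, or that none does. Using only this information, its memory state and random choices, it rearranges or forgets the names it holds, including the requested one, and updates its memory state. A requested page that is not cached must be loaded. Each load costs 1.

Thus the memory state can refer to pages only through slots and registers. Some such restriction is necessary, since names could otherwise be encoded in the memory state. Our algorithm has finitely many memory states and is a *demand* algorithm: it loads a page only when that page is requested. Our lower bound allows arbitrary memory and the loading of bookmarked pages at any time.

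An algorithm $\mathcal A$ is *$C$-competitive* if there is a constant $K$ such that

$$E(\mathit{cost}_{\mathcal A}(\varrho))\le C\cdot \mathit{cost}_{opt}(\varrho)+K$$

for every request sequence $\varrho$. The online and offline algorithms start with the same cache.

**The Offline Algorithm.** In Section 3 the sequence $\varrho$ is fixed, and *opt* is Belady's algorithm [7]. On a fault, it evicts the cached page whose next request is latest. To avoid ties, we imagine $\varrho$ followed by an infinite sequence in which every relevant page recurs. We write $Y$ for the cache of *opt* and $X$ for the online cache. Note that $Y$ does not depend on the online algorithm's random choices.

**Notation.** Throughout, $L=\ln k$, $h=H_k$, and $\ln^+x=\max(\ln x,0)$. We use $\ln n\le H_n\le \ln n+1$ freely. Except in Section 3.1, $k$ is assumed to exceed a sufficiently large absolute constant.

## 3 An Optimally Competitive Algorithm

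The algorithm, which we call SWITCH, alternates between a *tracking mode* and a *weighted mode*. It starts in tracking mode.

### 3.1 The Tracking Mode

**Knowledge States.** A state consists of a set $S$ of $k+m$ pages and $m\ge0$ *levels*

$$S_1\subseteq S_2\subseteq\dots\subseteq S_m\subseteq S.$$

Each level carries its own uniformly random linear order. For $i=1,\dots,m$, let $q_i$ be the first page of $S_i\setminus\{q_1,\dots,q_{i-1}\}$ in the order of level $i$. It is chosen from

$$n_i=|S_i|-i+1$$

pages. The cache is $S\setminus\{q_1,\dots,q_m\}$, and the bookmarks are $q_1,\dots,q_m$. The mode always starts with $m=0$ and with $S$ equal to the current cache.

**Actions.** Let $x$ be the request.

1. If $x\in S$, delete $x$ from every level that contains it. It stays in $S$.
2. If $x\notin S$, create a level $S_{m+1}=S$ with a fresh random order, and then add $x$ to $S$. The new level has $n_{m+1}=k$.
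3. In either case, repeat the following while some $i$ satisfies $2h(n_i-1)\le i$. Take the least such $i$, discard levels $1,\dots,i$, delete $q_1,\dots,q_i$ from $S$ and from the remaining levels, and renumber.

Action 3 is the forgiveness step. It changes neither the cache nor the values $q_j,n_j$ of the surviving levels. Between requests we therefore have

$$1+\frac{i}{2h}<n_i\le k\qquad(1\le i\le m).\tag{1}$$

Put $R_0=S$ and $R_i=S\setminus S_i$. Define an estimator and a potential by

$$\omega=\max_{0\le i\le m}\bigl(|R_i\setminus Y|-(m-i)\bigr),\qquad P=h\,\omega+\sum_{i=1}^m (H_{n_i}-1).$$

The term $i=0$ shows that $\omega\ge0$, so $P\ge0$. If $m=0$, then $P=h\,|X\setminus Y|$.

By the *history* we mean all random choices made so far, except the orders of the existing levels. The history determines $S$, the sets $S_i$, and $P$. Given the history, the orders of the existing levels are independent and uniform.

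**Lemma 1.** *The tracking mode is a demand algorithm. For each request, conditionally on the history,*

$$E(\mathit{cost}+\Delta P)\le h\cdot\mathit{cost}_{opt}.$$

*Proof:* Let *opt* move first. A fault raises $\omega$ by at most 1. It remains to show that $E(\mathit{cost}+\Delta P)\le0$ for each action, given that $x\in Y$.

*Case: Action 1.* Let $q'_i$ be the new choices, which exist because $n_i\ge2$. We claim that

$$\{q_1,\dots,q_i\}\subseteq\{x,q'_1,\dots,q'_i\}$$

for all $i$. If this holds for $i-1$, then $q'_i$ is chosen from a subset of the set from which $q_i$ was chosen. So either $q_i$ is already in $\{x,q_1',\dots,q'_{i-1}\}$, or $q'_i=q_i$. This proves the claim. Hence the cache is unchanged on a hit, and exactly one page is replaced on a miss.

The probability of a miss is at most $\sum_{i:\,x\in S_i}1/n_i$, which is the decrease of $\sum_iH_{n_i}$. Since $x\in Y$, the estimator does not change.

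*Case: Action 2.* The algorithm evicts $q_{m+1}$ and pays 1, and the new level adds $h-1$ to $P$. Since $x\in Y\setminus S$, we had $\omega\ge1$. Every old term in the definition of $\omega$ drops by 1, and the new term is 0. So $\omega$ drops by 1.

*Case: Action 3.* The terms of $\omega$ with index greater than $i$ are unchanged. The new set $S$ is $R_i$ together with $n_i-1$ pages of $S_i$. So $\omega$ rises by at most $n_i-1$. If $n_i=1$, we are done. Otherwise, by the minimality of $i$, all discarded levels have $n_j\ge2$. They release at least $i/2\ge h(n_i-1)$ from $P$. $\square$

List the cached pages starting with those in $S_1$, then the others in $S_2$, and so on, ending with those in no level. The *rank* of a cached page is its position in this list. A cached page of $S_i$ has rank at most $|S_i|-i<n_i$.

**Lemma 2.** *All but at most $\omega$ pages of $X\setminus Y$ can be assigned to distinct levels so that a page assigned to level $i$ has rank less than $n_i$.*

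*Proof:* Write $X\setminus Y=\{p_1,p_2,\dots\}$ in order of decreasing rank. There are at most $|S\setminus Y|\le m+\omega$ such pages. For $j>\omega$, assign $p_j$ to level $i=m+\omega+1-j$. If $p_j$ were in $R_i$, then so would be $p_1,\dots,p_j$. This is impossible, because $|R_i\setminus Y|\le m-i+\omega=j-1$. Thus $p_j\in S_i$. $\square$

### 3.2 The Weighted Mode

Put

$$\lambda=\frac1{2\ln L},\qquad \varepsilon=\frac{\lambda}{2L},\qquad\delta=\frac1L .$$

For large $k$ we have $2+\ln(1/\varepsilon)\le1/\lambda$.

**States.** Each cached page $p$ has a weight $w_p$, which is an integer power of 2. Let $W$ be the total weight. The *floor* $f$ is the power of 2 such that

$$\varepsilon W\le kf<2\varepsilon W.$$

The mode is entered from the tracking mode. At that moment all bookmarks are dropped, and the page of rank $j$ receives the power of 2 in $[1/j,2/j)$. Then $W<2h$, and every weight is at least $f$.

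**Actions.**

1. On a miss, evict a page $p$ with probability $w_p/W$, and load the requested page.
2. On a hit or a miss, give the requested page weight $f$. Then recompute $W$ and $f$.

By induction, $W$ and $f$ never increase, and all weights remain at least $f$. In particular, $W/w_p\le k/\varepsilon$. These actions use no bookmarks.

**The Potential.** Call a page *shared* if it is in $X\cap Y$, *dead* if it is in $X\setminus Y$, and *missing* if it is in $Y\setminus X$. For a missing page $q$, define $A_q=\sum_{p\in X}a_q(p)$, where

$$
a_q(p)=\begin{cases}
w_p&\text{if $p$ is shared and its next request comes after that of $q$,}\\
f+\lambda(w_p-f)&\text{if $p$ is dead,}\\
f&\text{otherwise.}
\end{cases}
$$

Then $\varepsilon W\le A_q\le W$. Let

$$\Phi=\sum_{q\text{ missing}}\ln A_q-\sum_{p\text{ dead}}\ln w_p .$$

The two sums have equally many terms, so $\Phi$ is unchanged if all weights and $f$ are scaled by a common factor.

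We make the following *charges* for a request. Here $W$ is the total weight before the request.

1. If *opt* evicts a page $z\in X$, we charge $\ln(W/w_z)$.
2. If *opt* evicts a page outside $X$, we charge $\ln(1/\varepsilon)$.
3. If a dead page $p$ is requested, or is evicted by the online algorithm, we charge
$$2+\min\Bigl\{1-\ln(\lambda d),\ \ln\frac{w_p}{\lambda W}\Bigr\}.$$
Here $d$ is the number of dead pages, including $p$, counted after any eviction by *opt* and before its load.

The third charge may be negative. It is the source of the gain when many pages are dead.

**Lemma 3.** *For each request served in weighted mode, conditionally on the past,*

$$E\bigl((1-\delta)\,\mathit{cost}+\Delta\Phi\bigr)\le E(\text{charges}).$$

*Proof:* Scale so that $W=1$ before the request $x$. We hold $f$ fixed until the end of the step, since lowering it can only lower each $A_q$.

Let *opt* move first, and suppose it evicts $z$. If $z\in X$, then by Belady's rule $z$ is next requested after every missing page. So no $A_q$ increases, and the new term $-\ln w_z$ equals charge 1. If $z\notin X$, the term $\ln A_z\ge\ln\varepsilon$ disappears, which is covered by charge 2. If *opt* then loads a page $x\notin X$, the new term $\ln A_x$ is at most 0. The load of a dead page is treated in Case 2 below.

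In the rest of the step, $x$ receives weight $f$, so it contributes the least possible amount to every $A_q$. Thus $A_q$ does not increase for any page $q$ that stays missing.

*Case 1: $x$ is shared.* There is no cost, and $\Delta\Phi\le0$.

*Case 2: $x$ is dead, or $x$ is missing and a dead page is evicted.* Let $p$ be the dead page concerned. Put $A=1$ in the first situation and $A=A_x$ in the second. In the second, every shared page is next requested after $x$. So in both situations $A\ge\max(kf,\lambda)$, and $A\ge A_q$ for each of the $d-1$ pages $q$ that stay missing. Each such $A_q$ drops by $\lambda(w_p-f)$. With $v=w_p/A$ we obtain

$$\Delta\Phi\le\ln v-(d-1)\lambda\frac{w_p-f}{A}\le\ln v-\lambda dv+2\le1-\ln(\lambda d).$$

The middle inequality uses $\lambda v\le1$ and $(d-1)\lambda f\le A$. Also $\Delta\Phi\le\ln v\le\ln(w_p/\lambda)$. Hence $\Delta\Phi$ is at least 2 below charge 3.

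*Case 3: $x$ is missing and a shared page $p$ is evicted.* Let $\rho$ be the total weight of the dead pages, let $\alpha=1-\rho$, and let $\xi=2\varepsilon+\lambda\rho$. Let $v_p$ be the total weight of the shared pages that are next requested after $p$. The term $\ln A_x\ge\ln\alpha$ is replaced by $\ln A_p\le\ln(v_p+\xi)$. The intervals $[v_p,v_p+w_p]$ tile $[0,\alpha]$. Therefore

$$
\begin{aligned}
\sum_{p\text{ shared}}w_p\,\Delta\Phi
&\le\int_0^\alpha\ln\frac{v+\xi}{\alpha}\,dv
\le-\alpha+\int_0^1\ln\Bigl(1+\frac\xi v\Bigr)dv\\
&\le-\alpha+\xi\Bigl(2+\ln\frac1\xi\Bigr)
\le-\alpha+\frac\xi\lambda
=-(1-\delta)+2\rho .
\end{aligned}
$$

On a miss, Case 2 occurs with probability $\rho$. Its surplus of 2 pays for the term $2\rho$. $\square$

### 3.3 Changing Modes

Put

$$r_0=\frac{e^5}{\varepsilon\lambda},\qquad r=\lceil13r_0\rceil,\qquad B=\Bigl\lceil\frac{28\,rL}{\ln L}\Bigr\rceil .$$

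Thus $r=\Theta(L\ln^2L)$ and $B=\Theta(L^2\ln L)$.

SWITCH enters the weighted mode when it has $m=B$ levels after serving a request. We call each stay in weighted mode a *stage*.

A stage is divided into *passes*. A pass ends as soon as every slot has had its page requested or replaced since the pass began. Hence all pages cached at the end of a pass were requested during it. A *round* consists of three consecutive passes.

For a given round, let $Z$ consist of the pages cached after its first pass and the pages requested in its other two passes. The round is *quiet* if $|Z|\le k+r$. The algorithm tests this with $r$ bookmarks. During the last two passes it bookmarks the uncached pages of $Z$ seen so far, and it gives up if there are more than $r$. At the end of the first quiet round, it drops its bookmarks and returns to tracking mode.

**Lemma 4.** *Consider a stage in which $J$ rounds are begun and opt faults $F$ times.*

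1. *$F\ge r(J-1)$.*
2. *During the stage, $\ln W$ drops by at most $6LJ$.*
3. *At the end of a quiet round, $|X\setminus Y|\le2r$.*

*Proof:* A round that is not quiet has requests to more than $k+r$ distinct pages. This proves part 1.

Suppose a pass begins with total weight $W_0$. Until its last request, some slot keeps its old weight, so $W\ge\varepsilon W_0/k$. A single request leaves total weight at least $kf\ge\varepsilon W$. So $\ln W$ drops by at most $\ln(k/\varepsilon^2)\le2L$ in a pass. This proves part 2.

For part 3, let $X_j$ and $Y_j$ be the caches after pass $j$ of the round. Since $|Z\setminus X_3|\le r$, it suffices to show that $|Y_3\setminus Z|\le r$.

Suppose $z\in Y_3\setminus Z$. Then *opt* holds $z$ throughout passes 2 and 3, although $z$ is not requested in them. By Belady's rule, no page that *opt* evicts in these passes is requested again within the round. The pages of $X_2\cap X_3$ are requested in both passes, so they belong to $Y_2$. There are at least $k-r$ of them, and they lie in $Z$. Hence $|Y_3\setminus Z|\le|Y_2\setminus Z|\le r$. $\square$

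For a stage, let $\Gamma$ be the sum of its charges, plus the initial value of $\Phi$, minus the final value. Let $P_{in}$ be the tracking potential just before the stage. If the algorithm returns to tracking mode, let $P_{out}$ be the tracking potential just after the stage.

**Lemma 5.** *A stage that ends with a return to tracking mode satisfies*

$$\Gamma\le(1-\delta)(hF+P_{in}-P_{out}).$$

*A stage cut off by the end of $\varrho$ satisfies $\Gamma\le(1-\delta)(hF+P_{in})+O(kL)$.*

*Proof:* A *spell* is a maximal period within the stage during which a given page is dead. The weight of the page is constant during a spell. A spell is *initial* if the page is dead when the stage begins. All other spells begin with a charge of type 1, and every finished spell ends with a charge of type 3.

Since $A_q\le W$, the initial value of $\Phi$ is at most $\sum_{p\text{ dead}}\ln(W/w_p)$. We treat these terms as charges of type 1 for the initial spells. Since $A_q\ge\varepsilon W$, the final value of $-\Phi$ is at most $\ln(1/\varepsilon)$ per unfinished spell. So each unfinished spell accounts for at most

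$$\ln(k/\varepsilon)+\ln(1/\varepsilon)\le2L.$$

Now suppose a spell of $p$ begins at total weight $W'$ and ends at total weight $W''$. Its two charges sum to at most

$$3+\ln\frac1\lambda+\min\Bigl\{\ln\frac{W'}{w_p}-\ln d,\ \ln\frac{W'}{W''}\Bigr\}.\tag{2}$$

We use the following observation twice. If several spells are all in progress before the first of them ends, then the one that ends $j$-th from last has $d\ge j$.

*Case: finished spells that are not initial.* Divide the stage into *epochs* according to the value of $\lfloor2\ln(W_0/W)/L\rfloor$, where $W_0$ is the initial total weight. By Lemma 4 there are at most $12J+1\le13J$ epochs.

If a spell begins and ends in the same epoch, then (2) is at most $3+\ln(1/\lambda)+L/2\le L-2$. For any spell, (2) is at most

$$3+\ln\frac{k}{\varepsilon\lambda}-\ln d=L-2+\ln\frac{r_0}d .$$

The spells that end in a given epoch but began before it are all in progress when that epoch starts. Their total excess over $L-2$ each is therefore at most $\sum_{j\ge1}\ln^+(r_0/j)\le r_0$.

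A charge of type 2 is also at most $L-2$. Each fault of *opt* either begins one spell or causes one charge of type 2. By Lemma 4, the spells of this case and the charges of type 2 together total at most

$$(L-2)F+rJ\le(L-1)F+r\le(1-\delta)hF+r.\tag{3}$$

*Case: finished initial spells.* Suppose there are $N$ of them. Their pages satisfy $W'/w_p\le2h\cdot\mathrm{rank}(p)$. Put

$$u=\frac{2e^3h\sqrt L}{\lambda}=O(L^{3/2}\ln L).$$

By (2), the observation, and the inequality $u^N/N!\le e^u$, these spells total at most

$$\sum_p\ln\frac{\mathrm{rank}(p)}{\sqrt L}+N\ln u-\ln N!\ \le\ \sum_p\ln\frac{\mathrm{rank}(p)}{\sqrt L}+u .$$

By Lemma 2, applied to the state just before the stage, this is at most

$$(L-1)\,\omega+\sum_{i=1}^B\ln^+\frac{n_i}{\sqrt L}+u.$$

On the other hand,

$$(1-\delta)P_{in}\ge(L-1)\,\omega+\sum_{i=1}^B(\ln n_i-2).$$

By (1), we have $n_i\ge\sqrt L$ whenever $i\ge2h\sqrt L$. So these spells total at most

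$$(1-\delta)P_{in}+2B+u-\tfrac12(B-2h\sqrt L)\ln L\ \le\ (1-\delta)P_{in}-\tfrac14B\ln L.\tag{4}$$

Finally, suppose the stage ends with a return to tracking mode. By Lemma 4 there are at most $2r$ unfinished spells, and $P_{out}\le2rh$. Since

$$r+4rL+2rh\le7rL\le\tfrac14B\ln L,$$

the first claim follows from (3) and (4). If the stage is cut off, there are at most $k$ unfinished spells, and the second claim follows. $\square$

**Theorem 1.** *For every $k\ge2$ there is a demand algorithm with finitely many memory states such that, for every $\varrho$,*

$$E(\mathit{cost}(\varrho))\le H_k\cdot\mathit{cost}_{opt}(\varrho)+O(k\log k).$$

*As $k\to\infty$, it uses $O(\log^2k\,\log\log k)$ bookmarks.*

*Proof:* For large $k$, use SWITCH, which has at most $\max(B,r)=B$ bookmarks. By Lemma 3, its expected cost in weighted mode is at most $E(\sum\Gamma)/(1-\delta)$, where the sum is over the stages. Apply Lemma 5 to each stage, and Lemma 1 to each request served in tracking mode. The values of $P$ telescope. Initially $P=0$, always $P\ge0$, and at most one stage is cut off. This gives the inequality.

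The levels and their orders can be stored in terms of slots and registers. Each weight can be stored as the integer $\log_2(w_p/f)$, which lies between 0 and $\log_2(k/\varepsilon)$. So the memory is finite.

For the finitely many remaining values of $k$, never leave the tracking mode. By (1), fewer than $2hk$ bookmarks are needed. $\square$

## 4 A Superlogarithmic Lower Bound

The adversary first overloads the bookmarks for a short time. During that time it makes many binary choices that the algorithm cannot see. It then uses each choice to bias the later requests slightly. The hidden choices gain $\Omega(L)$ at each of $\Omega(\ln L)$ time scales, while the overload costs the adversary only $O(b\ln(b/L))$.

Put $\kappa=36^{-4}$. Fix an algorithm $\mathcal A$ with

$$b=\Bigl\lfloor \frac{c_0L\ln L}{\ln\ln L}\Bigr\rfloor$$

bookmarks, where the constant $c_0>0$ will be chosen at the end.

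### 4.1 A Random Block of Requests

A *block* is generated in continuous time, independently of the coins of $\mathcal A$. Only *active* pages are requested, each at rate 1 unless we say otherwise. At time 0 there are $k$ active pages, which form the offline cache. The state of $\mathcal A$ at time 0 is arbitrary. Put

$$\eta=\frac L{8b},\qquad t_0=\frac{3L}4,\qquad D=L^{1/10},\qquad n=\Bigl\lfloor k-\frac kL\Bigr\rfloor-1 .$$

**Sites.** Each *site* $c$ has a start time $a_c$. There are two kinds.

1. There are $2b$ *fillers*, with start times $\eta,2\eta,\dots,L/4$.
2. A *scale* is a number $g\in[L^{1/8},L^{1/4}]$ such that $L/g$ is a power of 2. For each scale there are *candidates* with start times $L/4+g,\ L/4+3g,\ \dots,\ L/2-g$. Consecutive candidates of this scale are grouped into $L/(16g)$ disjoint *pairs*.

There are fewer than $L^2$ sites, and the windows $(a_c-\eta,a_c]$ are disjoint. For a pair of scale $g$, put

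$$\beta=1/g,\qquad T=\lfloor\kappa g^2\rfloor.$$

Call the candidates of pair $i$ by the names $i^+$ and $i^-$. An independent uniform sign $y_i$ declares $i^{y_i}$ *genuine*. All fillers are genuine.

**The Opening.** At time $a_c$, for each genuine site $c$, a page that has never been used becomes active.

At time $t_0$, every site $c$ receives its first *layer*. Among the pages whose most recent request lies in $(a_c-\eta,a_c]$, the layer consists of the

$$\nu_c=\lfloor k\eta\, e^{a_c-t_0}/4\rfloor$$

pages whose most recent requests are earliest. Note that $k^{1/5}\le\nu_c\le k^{3/4}$.

**The Main Part.** A page leaves its layer when it is requested. Each site has a number $\tau_c$ of *renewals*, which is 0 for fillers and is defined below for candidates. When the $j$-th layer of $c$ is down to one page, one of two things happens.

1. If $j\le\tau_c$, the page becomes *special*. Its rate is $1-\beta$ if $c$ is genuine and $1+\beta$ otherwise. When it is requested, $c$ renews. Its next layer consists of $n$ pages chosen uniformly from the other active pages that are in no layer.
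2. If $j=\tau_c+1$, the layer is dissolved. If $c$ is genuine, the page becomes inactive.

The block ends when all layers have been dissolved.

**Clocks.** We generate the requests to layers from exponential waiting times that are independent given the signs. For a layer of initial size $\nu$, these have rates $\nu,\nu-1,\dots,2$, and each triggers a request to a uniformly random page of the layer. Let $U_{c,j}$ be their sum for the $j$-th layer of $c$. Let $V_{c,j}$ be the waiting time for the special page. The clocks of a candidate keep running after its last layer is dissolved, without generating requests.

For a candidate $c$, define

$$\theta_c(j)=t_0+\sum_{l\le j}(U_{c,l}+V_{c,l})\qquad(j\ge1),$$

$$\theta_c(0)=t_0-H_n+H_{\nu_c}=a_c+\ln(\eta/4)+o(1).$$

For $1\le j\le\tau_c$, the $j$-th renewal of $c$ occurs at time $\theta_c(j)$. Given the signs, the increments of $\theta_c$ are independent. Each has mean within $2\beta$ of $H_n$ and variance at most 2.

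The two candidates of a pair of scale $g$ have the same number $\tau$ of renewals. It is the minimum of $T$ and the first $j\ge1$ at which

$$|\theta_c(j)-\theta_{c'}(j)|\le3D$$

for a candidate $c$ of the pair and another candidate $c'$ of scale at least $g$.

**The Good Event.** Let $G$ be the event that all first layers exist and that the following hold for all clocks of index $j\le\sqrt L+1$.

- $|U_{c,j}-E(U_{c,j})|\le D/4$ and $V_{c,j}\le D/4$.
- The clocks reduce the layer to at most $k/L^3$ pages within time $D$.

We cut the block short as soon as the process so far rules out $G$. Thus every history that is played, up to the moment of a cut, is the beginning of a history in $G$.

**Lemma 6.** *The event $G$ fails with probability $e^{-\Omega(D)}$. On $G$, the following hold.*

1. *For $1\le j\le\sqrt L$ and all candidates $c,c'$, we have $\theta_{c'}(j)<\theta_c(j)+U_{c,j+1}$. In particular, whether a layer is the last one is known by the time it is down to one page.*
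2. *At every renewal, at least $n$ pages are available for the new layer.*

*Proof:* Each of the $k$ initial pages has its last request before $t_0$ in the window of $c$ with probability at least $\eta e^{a_c-t_0}/2$. By Chernoff's bound, all first layers exist except with probability $\exp(-\Omega(k^{1/5}))$.

The expectations of $e^{\pm(U_{c,j}-E(U_{c,j}))}$ are bounded by an absolute constant, because $\sum_l l^{-2}$ converges. The expected size of a layer after time $D$ is at most $ke^{-D}+1$. Markov's inequality and a union bound now give the first assertion.

On $G$, each relevant increment of $\theta_c$ is within $D$ of $H_n$. Since $D\sqrt L=o(L)$, the times $\theta_c(j)$, for fixed $j$, lie in an interval of length $L/4+o(L)$. Part 1 follows, as $U_{c,j+1}=L-o(L)$.

For part 2, consider the $j$-th renewal of $c$. First layers have at most $k^{3/4}$ pages. Layers created at renewals of smaller index are more than $D$ old, and there have been no renewals of larger index.

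Suppose another candidate $c'$ has made its $j$-th renewal. Then

$$|\theta_c(j-1)-\theta_{c'}(j-1)|>3D.$$

For $j=1$ this follows from the start times. For $j>1$ it holds because the candidate of smaller or equal scale has $\tau>j-1$. Hence the layer of $c'$ is also more than $D$ old.

So every layer has at most $k/L^3$ pages, and all layers together have at most $k/L$. At least $k$ pages are active, and part 2 follows. $\square$

### 4.2 The Costs of a Block

**The Offline Cost.** For each layer of a genuine site, designate a page that stays in the layer longest. The offline algorithm caches all active pages except the currently designated ones.

At time $a_c$ it loads the new page and evicts the designated page of the first layer of $c$. At a renewal it loads the special page and evicts the designated page of the next layer. The layers are disjoint, so these evictions are possible. The cost is at most

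$$\sum_{c\text{ genuine}}(\tau_c+1).$$

If some first layer does not exist, the offline algorithm pays at most 1 for each request of the opening. This adds $o(1/L)$ to its expected cost.

**The Online Cost.** Define the *lifetime* of a genuine site by

$$\Lambda_c=t_0-a_c+U_{c,1}+\sum_{j=1}^{\tau_c}(V_{c,j}+U_{c,j+1}).$$

On $G$, the integral over the block of the number of active pages minus $k$ equals $\sum_{c\text{ genuine}}\Lambda_c$.

For a pair $i$, let $I_i$ be the total time for which $i^-$ has a special page outside the cache of $\mathcal A$, minus the corresponding time for $i^+$. The special page of $i^\pm$ has rate $1\mp y_i\beta_i$, where $\beta_i$ is the value of $\beta$ for pair $i$.

The rate at which $\mathcal A$ misses is the sum of the rates of the uncached active pages. Integrating this rate gives

$$E(\mathit{cost}_{\mathcal A})\ge\sum_{c\text{ genuine}}E(\Lambda_c)+\sum_i\beta_i\,E(y_iI_i)-o(1).\tag{5}$$

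The error term accounts for the failure of $G$. It is $o(1)$ by Lemma 6 and Cauchy–Schwarz, since the lifetimes have second moments polynomial in $L$.

**Lemma 7.** *The quantity $E\bigl(\Lambda_c-h(\tau_c+1)\bigr)$ is at least $-\ln(1/\eta)-4$ for a filler, and at least $\beta T/3$ for the genuine candidate of a pair.*

*Proof:* Condition on all signs. First,

$$t_0-a_c+E(U_{c,1})=t_0-a_c+H_{\nu_c}-1\ge h-\ln(1/\eta)-4 .$$

This proves the claim for fillers.

For a candidate, the event $\tau_c\ge j$ depends only on clocks of index less than $j$. It is therefore independent of $V_{c,j}+U_{c,j+1}$, whose mean is

$$\frac1{1-\beta}+H_n-1\ge h+\beta-\frac2L .$$

So the quantity in the lemma is at least $(\beta-2/L)E(\tau_c)-\ln(1/\eta)-4$. Since $\beta T=\Omega(L^{1/8})$ and $2/L=o(\beta)$, it suffices to prove that $E(\tau_c)\ge T/2$.

Let the pair have scale $g$, and let $c$ be either of its candidates. The other candidates of scale at least $g$ have start times at distances $g,2g,3g,\dots$ from $a_c$, with at most two at each distance.

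Let $c'$ be at distance $\ell g$. Over $T$ steps, $\theta_c-\theta_{c'}$ has total drift at most $4\beta T\le4\kappa g$ in absolute value, and variance at most $4T$. To come within $3D=o(g)$ of zero, it must deviate from its mean by at least $\ell g/2$. By Kolmogorov's inequality, this has probability at most $16\kappa/\ell^2$. Hence

$$\Pr(\tau_c<T)\le64\kappa\sum_{\ell\ge1}\ell^{-2}<\tfrac12.\qquad\square$$

### 4.3 What the Algorithm Can Learn

The bound on the number of bookmarks is used only in the next lemma.

**Lemma 8.** *Fix all signs except $y_i$. The two openings with $y_i=+1$ and $y_i=-1$ can be coupled so that, with probability $1-o(1)$, they agree at time $t_0$ up to a renaming of pages. Agreement covers the active set, the times of the most recent requests to active pages, and the slots, registers and memory state of $\mathcal A$.*

*Proof:* Let the start times of the pair be $a$ and $a'=a+2g$. In world 1 the page is activated at $a$, and in world 2 it is activated at $a'$. The worlds are identical before $a$. Call an active page *unknown* if it is neither cached nor bookmarked. Between times $L/4$ and $t_0$ at least $k+2b$ pages are active, so at least $b$ are unknown.

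Define world $1'$ by changing world 1 during $(a,a')$. Whenever $u+1$ pages are unknown, each of them is requested at rate $u/(u+1)$ instead of 1. By the standard formula for point processes, the relative entropy of world $1'$ with respect to world 1 is

$$E\int_a^{a'}\Bigl(1-u\ln\bigl(1+\tfrac1u\bigr)\Bigr)ds\le E\int_a^{a'}\frac{ds}{u+1}\le\frac{2g}b=o(1).$$

By Pinsker's inequality, it suffices to couple worlds $1'$ and 2.

We maintain a matching $\varphi$ from the active pages of world 2 to those of world $1'$. It preserves slots, registers and most recent request times. During $(a,a')$ exactly one page $z$ of world $1'$ is unmatched, and it is unknown. Requests to cached or bookmarked pages are copied through $\varphi$.

Suppose world 2 has $u$ unknown pages and requests one of them, $p$. With probability $u/(u+1)$, world $1'$ requests $\varphi(p)$. Otherwise it requests $z$, and we exchange the roles of $z$ and $\varphi(p)$. Every unknown page of world $1'$ then has the required rate. In both worlds $\mathcal A$ is told that the page is in no slot or register, so with the same coins it behaves identically.

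At time $a'$, match the new page of world 2 to $z$, and copy all later requests. The only possible disagreement is the most recent request time of this page. It disappears when the page is requested, which happens before $t_0$ with probability at least $1-e^{-L/4}$. $\square$

**Lemma 9.** *For every pair $i$, we have $|E(y_iI_i)|\le T/6$.*

*Proof:* Fix the other signs, and couple the two openings by Lemma 8.

Consider the $2T$ variables $V_{c,j}$ with $c$ in pair $i$ and $j\le T$. The relative entropy between exponential laws of rates $1-\beta$ and $1+\beta$, in either order, is at most $5\beta^2$. So the two joint laws have relative entropy at most $10\kappa$. By Pinsker's inequality, they can be coupled to agree except with probability $\sqrt{5\kappa}$.

The variables $V_{c,j}$ of pair $i$ with $j>T$ are sampled separately. All other clocks and random choices have the same law for both signs, and we take them to be the same. The whole coupling fails with probability at most $3\sqrt\kappa$.

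If it succeeds, the two blocks agree up to renaming until they are cut short or both candidates of pair $i$ have made their last renewal. Indeed, $y_i$ has only two further effects. It decides which page becomes inactive, and it governs the variables $V_{c,j}$ with $j>T$. By part 1 of Lemma 6, neither matters before those renewals. Afterwards the pair has no special pages. So $I_i$ has the same value in both blocks.

In each block, $|I_i|$ is at most the sum of the $2T$ variables above, so $E(I_i^2)\le9T^2$. By Cauchy–Schwarz,

$$|E(y_iI_i)|\le3T\,(3\sqrt\kappa)^{1/2}\le6\kappa^{1/4}T=T/6.\qquad\square$$

**Theorem 2.** *There is a constant $c_0>0$ such that, for all sufficiently large $k$, no algorithm with at most*

$$c_0\,\frac{\ln k\,\ln\ln k}{\ln\ln\ln k}$$

*bookmarks is $\bigl(H_k+(\ln k)^{-1/4}\bigr)$-competitive.*

*Proof:* Unused registers do no harm, so we may assume that $\mathcal A$ has exactly $b$. Let $\mathit{off}$ be the offline cost of a block. By (5) and Lemmas 7 and 9,

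$$E(\mathit{cost}_{\mathcal A})-h\,E(\mathit{off})\ \ge\ \sum_{\text{pairs}}\frac{\beta T}6-2b\Bigl(\ln\frac{8b}L+4\Bigr)-o(1).$$

A pair of scale $g$ has $\beta T\ge\kappa g/2$, so each scale contributes at least $\kappa L/192$. There are at least $\frac18\log_2L-1$ scales. The subtracted term is $(2+o(1))\,c_0L\ln L$. For a sufficiently small constant $c_0$, the right side is therefore $\Omega(L\ln L)$.

Moreover,

$$E(\mathit{off})\le2b+\sum_{\text{pairs}}(T+1)+o(1)=O(L^{5/4}).$$

Hence $E(\mathit{cost}_{\mathcal A})-(h+L^{-1/4})\,E(\mathit{off})\ge1$ for large $k$.

This holds for every state of $\mathcal A$ at the start of the block. Concatenate blocks, each starting with the final offline cache of the previous one as its active set. The difference grows without bound, so no additive constant can cover it. $\square$

**Corollary 1.** *The number $b(k)$ is polylogarithmic in $k$, and $b(k)/\log k\to\infty$.*

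## 5 The Remaining Gap

The two bounds differ by a factor of order $\log k\,\log\log\log k$, and we have not determined the exact order of $b(k)$.

Both proofs turn on the price of recovering from forgetting. SWITCH recovers by starting a new estimator at its current cache. This costs $H_k$ for each of up to $2r$ dead pages, and that cost determines $B$. The adversary of Section 4 shows only that recovery can cost $\Omega(\log k\,\log\log k)$. We suspect that the lower bound is the truth. A proof would seem to need a gradual recovery, in which the algorithm hedges among several possible work functions without losing anything in the long run.
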